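# A sharp correlation threshold for the uniqueness of equilibrium investment under dynamic preference uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the investor of De Gennaro Aquino, Desmettre, Havrylenko and Steffensen, who aggregates certainty equivalents computed conditionally on the terminal value of a diffusive preference factor. Utilities have a relative risk aversion $\gamma(y)$ that is independent of wealth, Lipschitz, bounded and bounded away from zero. The aggregator has constant relative risk aversion $\eta\ge0$, and $\rho$ is the correlation between the factor and the stock. Strategies are wealth-independent feedback rules, bounded in the factor, whose growth at maturity stays a power below the infinite-variance rate. We show that the number of equilibria is governed by $c(y)=\rho^2(1-\eta/\gamma(y))$. If $\sup c\le1/2$, there is at most one equilibrium. If $\sup c>1/2$, every equilibrium lies on an infinite-dimensional Lipschitz manifold of equilibria. Both statements hold for every horizon, and equilibria exist when the horizon is short or the Sharpe ratio is small. For the expected certainty equivalent the threshold is $|\rho|=1/\sqrt2$, whatever $\gamma$ is. When the Sharpe ratio is a nonzero constant and the factor's volatility behaves like a power of the time to maturity, we also determine whether a short-horizon investor has one bounded equilibrium, none, or an infinite-dimensional family. All three cases occur for habit-type preferences.

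## 1 Introduction

When an investor's criterion is time-inconsistent, optimal strategies are replaced by equilibria of a game between her successive selves. Such a theory gives investment advice only to the extent that the equilibrium is determinate.

De Gennaro Aquino, Desmettre, Havrylenko and Steffensen (2025), henceforth DDHS, propose a criterion for an investor whose future risk aversion is driven by a diffusion $Y$. She computes a certainty equivalent for each value of $Y_T$ and aggregates the results. Their factor may be correlated with the stock, so conditioning on $Y_T$ changes the law of wealth. DDHS derive an extended Hamilton–Jacobi–Bellman system, prove a verification theorem and identify a preference-hedging demand. They do not determine how many equilibria there are.

This paper shows that the hedging demand itself destroys determinacy, at an explicit level of correlation. We work with constant relative risk aversion (CRRA) utilities whose coefficient $\gamma(Y_T)$ is a Lipschitz function bounded above and away from zero. The aggregator is CRRA with coefficient $\eta\ge0$, and the strategies are the wealth-independent feedback rules of Definition 2.3. Put

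$$c(y)=\rho^2\Big(1-\frac{\eta}{\gamma(y)}\Big),\qquad \underline c=\inf c,\qquad \bar c=\sup c\le1. \tag{1.1}$$

The first contribution is a dichotomy valid for every horizon (Theorem 3.4). If $\bar c\le1/2$, there is at most one equilibrium. If $\bar c>1/2$, no equilibrium is isolated, and the equilibria near a given one are parametrized by an infinite-dimensional Banach space. In both regimes we prove existence for short horizons and for small Sharpe ratios.

The second contribution measures the indeterminacy (Theorem 3.5). With constant factor volatility, in a state where $c(y)>1/2$, any prescribed long or short position is the initial position of some equilibrium, once the horizon is short enough.

The third contribution concerns bounded strategies (Theorem 4.1). For a Brownian factor and $\bar c<1$, at most one equilibrium is bounded, so boundedness can serve as a selection rule. This rule fails for path-dependent preferences, an extension that DDHS propose. Suppose risk aversion follows a moving average of past shocks and the Sharpe ratio is a nonzero constant. Then no bounded equilibrium exists if $c$ takes the value $2/3$. If $\underline c>2/3$, short horizons admit an infinite-dimensional family of bounded equilibria.

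The proofs rest on one estimate. Near maturity, the equilibrium map is $c$ times a parabolic Hardy averaging operator, up to the myopic demand and a remainder that gains a power of the remaining time. We do not prove existence for arbitrary horizons and Sharpe ratios. Our assumptions cover truncations of the specification $\gamma(y)=e^y$ of DDHS, but not that specification itself.

**Related literature.** Desmettre and Steffensen (2023) introduced expected certainty equivalents for a static random risk aversion. In that model, Liang, Wang and Xia (2024) and Cheng, Liang, Wang and Xia (2025) study deterministic equilibria. The latter prove uniqueness when risk aversion has finite mean, and find one-parameter families for some laws with infinite mean. Chen, Guan and Liang (2024) treat a Markov chain independent of the Brownian motion driving the stock. Here multiplicity is caused by correlation and occurs with bounded risk aversion. Ekeland and Lazrak (2010) found multiple equilibria under non-exponential discounting. Wei, Xia and Zhao (2024) obtain multiple deterministic equilibria for rank-dependent utility from a singular ordinary differential equation.

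The criterion has the two-stage form of Klibanoff, Marinacci and Mukerji (2005) and Ergin and Gul (2009). Guan, Guo and Xia (2026) find a sharp existence threshold for affine equilibria when the first stage conditions on an unknown drift. That variable is never fully revealed, whereas $Y_T$ is revealed at maturity.

The role of Hardy's operator in conditioning Brownian motion on its endpoint is due to Jeulin and Yor (1979). Jeulin and Yor (1990) study the associated singular linear equations. Parametrizing solutions of a singular equation by free data is the idea of Fuchsian analysis (Baouendi and Goulaouic, 1973; Kichenassamy, 2007). The right inverse in Lemma 3.3 adapts the classical Lyapunov–Perron splitting.

**Structure of the paper.** Section 2 sets up the model, and Section 3 states the main results. Section 4 treats bounded strategies and explicit cases. Section 5 concludes, and the proofs are in the Appendix.

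## 2 Problem formulation

Let $B^1,B^2$ be independent Brownian motions, $\rho\in[-1,1]$, $\sigma_S>0$ and $B=\rho B^1+\sqrt{1-\rho^2}B^2$. If the fraction $\pi$ of wealth is held in the stock, wealth and the preference factor follow

$$dX^\pi_t=X^\pi_t\big(r+\pi\sigma_S\lambda(t,Y_t)\big)dt+X^\pi_t\pi\sigma_S\,dB_t,\qquad dY_t=\mu_Y(t,Y_t)\,dt+\sigma_Y(t)\,dB^1_t .$$

Here $\lambda$ is the Sharpe ratio. The function $\sigma_Y$ is continuous, positive and square integrable on $[0,T)$. Information is generated by $Y$ and $B^2$.

Write $u^g(x)=x^{1-g}/(1-g)$, with $u^1=\ln$, and let $v=u^\eta$. The reward functional of DDHS is

$$J^\pi(t,x,y)=\mathbb E^{\mathbb P}_{t,x,y}\Big[v\circ\big(u^{\gamma(Y_T)}\big)^{-1}\Big(\mathbb E^{\mathbb P}_{t,x,y}\big[u^{\gamma(Y_T)}(X^\pi_T)\,\big|\,Y_T\big]\Big)\Big].$$

Their application has $\eta=1$. The expected certainty equivalent corresponds to $\eta=0$.

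We measure time by the remaining variance $\tau=\int_t^T\sigma_Y^2\,ds\in(0,\bar\tau]$, where $\bar\tau$ corresponds to $t=0$. Define, as functions of $(\tau,y)$,

$$a=\sigma_S\pi/\sigma_Y,\qquad \theta=\lambda/\sigma_Y,\qquad \mu=\mu_Y/\sigma_Y^2 .$$

We identify $\pi$ with its *exposure* $a$. For $\beta>0$, let $\mathbb X_\beta$ be the Banach space of functions $f$ on $(0,\bar\tau]\times\mathbb R$ that are uniformly continuous on $[\tau_0,\bar\tau]\times\mathbb R$ for each $\tau_0>0$ and satisfy

$$\|f\|_\beta:=\sup_{\tau,y}\tau^{1-\beta}|f(\tau,y)|<\infty .$$

The same space over $(0,\tau_1]$ is denoted by $\mathbb X_\beta(\tau_1)$. We put $\mathbb X=\bigcup_{\beta>1/2}\mathbb X_\beta$ and $\|f(\tau)\|=\sup_y|f(\tau,y)|$.

**Assumption 2.1** (in force throughout). We have $\theta,\mu\in\mathbb X$ and $\eta\ge0$. The function $\gamma$ is Lipschitz, with $0<\inf\gamma\le\sup\gamma<\infty$.

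**Remark 2.2.** The arithmetic Brownian factor of DDHS satisfies the assumption on $\theta$ and $\mu$. The setting also accommodates path-dependent factors $\zeta_t=\zeta_0+\int_0^t\mathcal K(t,s)\,dB^1_s$. Only $\zeta_T$ enters the criterion, so we take the forecast $Y_t=\mathbb E^{\mathbb P}[\zeta_T\,|\,\mathcal F_t]$ as the state. Then $\mu_Y=0$ and $\sigma_Y(t)=\mathcal K(T,t)$. Passing to the forecast also removes a constant drift.

**Definition 2.3** (Admissible control law). A feedback law $\pi(t,y)$ is admissible if $a\in\mathbb X$.

Admissible laws keep wealth positive, with finite moments of all positive and negative orders. The exponent $1/2$ cannot be included, because $a=\tau^{-1/2}$ gives log wealth infinite quadratic variation.

**Definition 2.4** (Equilibrium control law). Given $(t,x,y)$ with $t<T$, a *deviation* is a bounded progressively measurable process that is right-continuous at $t$, with a deterministic value there. Let $\pi_\delta$ follow the deviation on $[t,t+\delta)$ and the admissible law $\pi$ afterwards. Then $\pi$ is an equilibrium if, for all $(t,x,y)$ and all deviations,

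$$\liminf_{\delta\downarrow0}\ \delta^{-1}\big(J^\pi(t,x,y)-J^{\pi_\delta}(t,x,y)\big)\ge0 .$$

This is the usual condition (Björk, Khapko and Murgoci, 2021), and deviations may depend on wealth. It involves only later dates. An equilibrium *on* $(0,\tau_1]$ is therefore an equilibrium for the corresponding shorter horizon.

## 3 The set of equilibrium controls

### 3.1 Preliminary definitions and the equilibrium map

Fix $(\tau,y)$. Under a reference measure $\mathbb Q_{\tau,y}$, with expectation $\mathbb E$, let $W,W^\perp$ be independent Brownian motions on $[0,\tau]$ with $W_0=y$. Put $Z=W_\tau$ and $\hat B=\rho W+\sqrt{1-\rho^2}W^\perp$. For a function $F(\tau,y,z)$, write $F_s=F(\tau-s,W_s,Z)$, and write $F$ for $F_0$. We use this convention in particular for

$$k=\gamma(z)-1,\qquad \alpha=(z-y)/\tau .$$

Define

$$\Lambda=\exp\Big(\int_0^\tau\mu_s\,dW_s-\frac12\int_0^\tau\mu_s^2\,ds\Big),\qquad L=\int_0^\tau\Big(\theta_sa_s-\frac12a_s^2-\rho\mu_sa_s\Big)ds+\int_0^\tau a_s\,d\hat B_s .$$

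Under $\Lambda\cdot\mathbb Q_{\tau,y}$, the process $W$ is the time-changed factor and $L$ is the discounted log return. Set

$$\ell=\mathbb E[\Lambda\,|\,Z],\qquad h=\mathbb E[\Lambda e^{-kL}\,|\,Z],\qquad C=-\frac1k\ln\frac h\ell,\qquad w=\ell\,e^{(1-\eta)C},$$

with $C=\mathbb E[\Lambda L\,|\,Z]/\ell$ when $k=0$. Bayes' formula gives

$$J^\pi=\mathbb E\big[\ell\,v\big(xe^{r(T-t)+C}\big)\big]. \tag{3.1}$$

Let $G=\partial_yh$, with $z$ held fixed. For nonsmooth coefficients, $G$ is defined by approximation in Appendix A.1. The *equilibrium map* is

$$\Phi(a)(\tau,y)=\frac{\mathbb E\big[w\,(\theta+\rho\alpha+\rho\,G/h)\big]}{\mathbb E[w\,\gamma(Z)]}. \tag{3.2}$$

**Proposition 3.1.** *An admissible law is an equilibrium if and only if $a=\Phi(a)$.*

*Proof.* See Appendix A.2.

### 3.2 Derivation of the threshold in a Gaussian case

Suppose that $\mu=0$ and that $\theta$ and $a$ do not depend on $y$. Put $m=\int_0^\tau a$. Given $Z$, the variable $L$ is Gaussian with mean $\int_0^\tau(\theta a-a^2/2)+\rho m\alpha$ and variance $\Sigma=\int_0^\tau a^2-\rho^2m^2/\tau$. Hence $G/h=\rho km/\tau$.

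If $\gamma$ is constant or $\Sigma=0$, then $w$ is a constant multiple of $e^{(1-\eta)\rho m\alpha}$. Since $\alpha\sim N(0,1/\tau)$, we obtain

$$\Phi(a)=\frac1{\bar\gamma}\Big(\theta+\rho^2(\bar\gamma-\eta)\frac m\tau\Big),\qquad \bar\gamma=\frac{\mathbb E[w\gamma(Z)]}{\mathbb E[w]}. \tag{3.3}$$

For constant $\gamma$, the equilibrium condition is therefore

$$a(\tau)=\frac{\theta(\tau)}\gamma+\frac c\tau\int_0^\tau a(\sigma)\,d\sigma. \tag{3.4}$$

Each self adds to her myopic demand $c$ times the average position of her successors. The reason is that the part of the return explained by $Y_T$ is evaluated with risk aversion $\eta$ instead of $\gamma$. For $c>0$, the homogeneous equation has the solution $\tau^{c-1}$, a position held only because later selves will hold it. It has finite variance exactly when $c>1/2$.

### 3.3 Main results

With state-dependent risk aversion or strategies, $\Phi$ is nonlinear and nonlocal, but its leading part is still that of (3.4). Let $P_s$ be the Brownian semigroup, and define

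$$\mathsf Hf(\tau)=\frac1\tau\int_0^\tau P_{\tau-\sigma}f(\sigma)\,d\sigma,\qquad \mathsf A=I-c\,\mathsf H,\qquad \mathcal N_\beta=\{n\in\mathbb X_\beta:\mathsf An=0\}.$$

**Proposition 3.2.** *Fix $\varepsilon\in(0,\frac12)$ and $p>2$ with $p(\frac12-\varepsilon)<1$. Let $\mathbb B$ be the closed ball of radius $M$ about $0$ in $\mathbb X_{1/2+\varepsilon}$, and suppose $\theta,\mu\in\mathbb B$. Then $\Phi$ maps $\mathbb B$ into $\mathbb X_{1/2+\varepsilon}$, and*

$$\Phi(a)=\Phi(0)+c\,\mathsf Ha+\mathcal R(a),\qquad \Phi(0)=\frac{\theta}{\mathbb E^{\mathbb P}_{t,y}[\gamma(Y_T)]},$$

*where, for $a,a'\in\mathbb B$,*

$$\|\mathcal R(a)(\tau)-\mathcal R(a')(\tau)\|\le K\tau^\varepsilon\Big(\frac1\tau\int_0^\tau\|a(\sigma)-a'(\sigma)\|^p\,d\sigma\Big)^{1/p}. \tag{3.5}$$

*The constant depends only on $\varepsilon,p,M,\gamma,\eta$ and an upper bound for $\bar\tau$.*

*Proof.* See Appendix A.3.

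**Lemma 3.3.** *Let $\beta>1/2$.*

*(a) If $\beta>\bar c$, then $\mathsf A$ is invertible on $\mathbb X_\beta(\tau_1)$ for every $\tau_1$, and the norm of its inverse is bounded uniformly in $\tau_1$.*

*(b) Let $0<\varepsilon<1/2$. For small $\tau_1$ there is a linear map $\mathsf S:\mathbb X_{\beta+\varepsilon}(\tau_1)\to\mathbb X_\beta(\tau_1)$ with $\mathsf A\mathsf S=I$ and $\|\mathsf S\|\le K\tau_1^\varepsilon$, where $K$ does not depend on $\tau_1$. If $\beta<\underline c$, one may take $\varepsilon=0$.*

*(c) Let $\phi$ be bounded and continuous, and let it vanish where $c\le\beta$. There is $n_\phi\in\mathcal N_\beta$, linear in $\phi$, with $\tau^{1-c(y)}n_\phi(\tau,y)\to c(y)\phi(y)$ as $\tau\downarrow0$. In particular, $\dim\mathcal N_\beta=\infty$ if $\beta<\bar c$.*

*Proof.* See Appendix A.4.

**Theorem 3.4** (The threshold). *Let Assumption 2.1 hold, and let $T$ be arbitrary.*

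*(i) If $\bar c\le1/2$, there is at most one equilibrium. More generally, two equilibria coincide if their difference belongs to $\mathbb X_\beta$ for some $\beta>\max(\bar c,1/2)$.*

*(ii) Suppose $\bar c>1/2$, and let $1/2<\beta<\bar c$. For every equilibrium $a^*$, the set of equilibria in $a^*+\mathbb X_\beta$ is, near $a^*$, bi-Lipschitz homeomorphic to a neighborhood of $0$ in the infinite-dimensional Banach space $\mathcal N_\beta$.*

*(iii) In both cases, an equilibrium exists on $(0,\tau_1]$ for all small $\tau_1$. Moreover, for each $\beta>1/2$, an equilibrium exists on all of $(0,\bar\tau]$ if $\|\theta\|_\beta$ is small enough.*

*Proof.* See Appendix A.5.

Thus, whenever an equilibrium exists, it is unique if and only if $\bar c\le1/2$. Any two equilibria differ by an element of $\mathbb X_\beta$ for $\beta$ close to $1/2$, so the spaces in (ii) leave none out.

**Theorem 3.5** (Any initial position). *Suppose $c(y_0)>1/2$, and let $\beta>1/2$. For all small $\tau_1$, every number in $[-\tau_1^{\beta-1},\tau_1^{\beta-1}]$ equals $a(\tau_1,y_0)$ for some equilibrium $a$ on $(0,\tau_1]$.*

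*Proof.* See Appendix A.6.

For $\beta<1$, these intervals exhaust the real line as $\tau_1\downarrow0$.

### 3.4 Relation to the formulation of DDHS

For $\eta=1$ and an arithmetic Brownian factor, $a=\Phi(a)$ is the policy formula in Proposition 4.2 of DDHS. Their function $h^{\bar y}$ is $h/\ell$, up to an interest factor. Their myopic demand is $\Phi(0)$, and their hedging demand is $c\,\mathsf Ha+\mathcal R(a)$.

The hedging demand need not vanish at maturity. For constant $a$ and $\theta$, and $\mu=0$, Section 3.2 gives $h\to e^{-\rho ka(z-y)}$ as $\tau\downarrow0$. The terminal condition $h^{\bar y}(T,y)=1$ is therefore valid, in general, only on the diagonal $y=\bar y$.

## 4 Application: Brownian and path-dependent preferences

### 4.1 Bounded equilibrium investment

In this section $\lambda$ is constant, and $\sigma_Y(t)/(T-t)^\nu$ is bounded above and away from zero for some $\nu>-1/2$. Put

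$$\beta_\nu=\frac{\nu+1}{2\nu+1}>\frac12 .$$

Then $1/\sigma_Y$ is comparable to $\tau^{\beta_\nu-1}$. Hence an admissible $\pi$ is bounded exactly when $a\in\mathbb X_{\beta_\nu}$.

Brownian and Ornstein–Uhlenbeck factors have $\nu=0$ and $\beta_\nu=1$. The habit-type factor $\zeta_t=\int_0^te^{-\kappa(t-s)}B^1_s\,ds$ has $\nu=1$ and $\beta_\nu=2/3$. For still smoother factors, $\beta_\nu$ decreases to $1/2$.

**Theorem 4.1.** *Let $\lambda\ne0$.*

*(a) If $\bar c<\beta_\nu$, there is at most one bounded equilibrium for any horizon, and there is one for short horizons.*

*(b) If $\underline c\le\beta_\nu\le\bar c$, there is no bounded equilibrium, for any horizon.*

*(c) If $\underline c>\beta_\nu$, bounded equilibria exist for short horizons. For any horizon, each bounded equilibrium lies on an infinite-dimensional Lipschitz manifold of bounded equilibria.*

*Proof.* See Appendix A.7.

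In two cases an equilibrium is explicit, so the dichotomy needs no smallness condition.

**Corollary 4.2.** *Let $\mu_Y=0$, and let $T$ and $\lambda$ be arbitrary.*

*(a) Suppose $\gamma$ is constant, $\sigma_Y(t)=\sigma_0(T-t)^\nu$ and $c\ne\beta_\nu$. Put*

$$\pi^\kappa(t)=\frac{\lambda}{\gamma\sigma_S}\,\frac{\beta_\nu}{\beta_\nu-c}+\kappa\,(T-t)^{(2\nu+1)(c-\beta_\nu)} .$$

*If $c\le1/2$, then $\pi^0$ is the unique equilibrium. If $c>1/2$, then $\pi^\kappa$ is an equilibrium for every $\kappa\in\mathbb R$.*

*(b) Suppose $\sigma_Y$ is constant, $|\rho|=1$ and $\eta>0$. For every $\gamma$ satisfying Assumption 2.1, the constant $\lambda/(\eta\sigma_S)$ is the unique bounded equilibrium. It is the only equilibrium if and only if $\sup\gamma\le2\eta$.*

*Proof.* See Appendix A.7.

### 4.2 Interpretation

For the expected certainty equivalent, $c=\rho^2$. Determinacy then depends only on whether the stock explains more than half of the variance of preference shocks. The size of those shocks is irrelevant.

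For the logarithmic aggregator and $|\rho|=0.9$, uniqueness is lost once $\gamma$ exceeds about $2.61$ in some state. With a habit-type factor and $\lambda\neq0$, there is no bounded equilibrium if $\gamma$ takes the critical value of about $5.65$.

Multiplicity does not require a risk premium. If $\lambda=0$, holding only the bond is an equilibrium. When $\bar c>1/2$, it lies on an infinite-dimensional manifold of equilibria that take unrewarded risk, for every horizon.

Corollary 4.2(b) is also a benchmark for computations. Take the market parameters of DDHS, $|\rho|=1$, and any truncation of $e^y$ from above and below. The bounded equilibrium is then the constant $1.25$. Their Table 1, computed for the untruncated model, reports values close to the myopic demand instead.

## 5 Conclusion

Conditioning on a correlated terminal preference state makes each self respond to the average position of her successors. Under Assumption 2.1, and among the laws of Definition 2.3, this response leaves at most one equilibrium when $\bar c\le1/2$. Above that level, equilibria come in infinite-dimensional families. For smooth preference paths, requiring boundedness does not remove the difficulty. Wealth-dependent equilibria, unbounded risk aversion and general existence on long horizons are not covered here.

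## Appendix A. Proofs

Constants $K$ may change from line to line.

### A.1 Estimates for the conditional expectations

Fix $\varepsilon,p,M$ as in Proposition 3.2, and two triples $(a,\theta,\mu)$ and $(a',\theta',\mu')$ with entries in $\mathbb B$. Primes refer to the second triple, and $\widetilde F=F-F'$. Put

$$d(\tau)=\|\tilde a(\tau)\|+\|\tilde\theta(\tau)\|+\|\tilde\mu(\tau)\|,\qquad \Delta(\tau)=\tau^{1/2-1/p}\|d\|_{L^p(0,\tau)} .$$

The function $\Delta$ is finite and nondecreasing. For $2\le q<\infty$, let $|F|_\tau=\sup_y\|F\|_{L^q(\mathbb Q_{\tau,y})}$. We write $F=O(g)$ if $|F|_\tau\le K_q\,g(\tau)$ for all $q$ and $\tau$. Such bounds multiply, by Hölder's inequality, and are preserved by $\mathbb E[\,\cdot\,|Z]$.

Hölder's inequality also gives, for $f\ge0$,

$$\int_0^\tau\frac{f(\sigma)}{\sqrt{\tau-\sigma}}\,d\sigma+\|f\|_{L^2(0,\tau)}\le K\tau^{1/2-1/p}\|f\|_{L^p(0,\tau)}. \tag{A.1}$$

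Consequently, if $u\ge0$ is bounded and $g$ is nondecreasing, then

$$u(\tau)\le g(\tau)+K\int_0^\tau\frac{\sigma^{\varepsilon-1/2}u(\sigma)}{\sqrt{\tau-\sigma}}\,d\sigma\ \text{ for all }\tau\quad\Longrightarrow\quad u\le K'g. \tag{A.2}$$

To see this, apply (A.1), take $p$-th powers, and use Gronwall's lemma with the integrable weight $\sigma^{p(\varepsilon-1/2)}$.

*Step 1: Moments.* In $L$ and $\ln\Lambda$, the quadratic variations and the $ds$-integrals are bounded by $K\tau^{2\varepsilon}$. Hence $L,\ln\Lambda=O(\tau^\varepsilon)$ and $e^{|L|},\Lambda^{\pm1}=O(1)$. By (A.1) and the Burkholder–Davis–Gundy inequality, the differences of $L$ and of $\ln\Lambda$ are $O(\Delta)$.

For $\kappa\in[0,1]$, put

$$h^{(\kappa)}=\mathbb E[\Lambda e^{-\kappa kL}\,|\,Z],\qquad j^{(\kappa)}=\mathbb E[\Lambda Le^{-\kappa kL}\,|\,Z].$$

Then $\ell=h^{(0)}$, $h=h^{(1)}$ and $C=\int_0^1j^{(\kappa)}/h^{(\kappa)}\,d\kappa$, also when $k=0$. Jensen's inequality gives $1/h^{(\kappa)}=O(1)$. For $q>\sup|k|$, the power mean inequality gives $e^{\pm qC}\le\mathbb E[\Lambda e^{\pm qL}\,|\,Z]/\ell$, so $e^{|C|}=O(1)$.

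By the mean value theorem, $h^{(\kappa)}-1$ and $j^{(\kappa)}$ are $O(\tau^\varepsilon)$ and their differences are $O(\Delta)$, uniformly in $\kappa$. Therefore

$$h-1,\ C,\ w-1=O(\tau^\varepsilon),\qquad 1/h,\ 1/w=O(1),\qquad \tilde h,\ \widetilde C,\ \tilde w=O(\Delta). \tag{A.3}$$

Suppose now that $\tilde\theta=\tilde\mu=0$, and put $\xi=\mathbb E[\int_0^\tau\tilde a_s\,d\hat B_s\,|\,Z]=O(\Delta)$. By Cauchy–Schwarz, the $ds$-integral in $\widetilde L$ is $O(\tau^\varepsilon\Delta)$. The derivative of $x\mapsto xe^{-\kappa kx}$ between $L$ and $L'$ is $1+O(\tau^\varepsilon)$. Hence $\tilde j^{(\kappa)}$, and then $\widetilde C$, equal $\xi+O(\tau^\varepsilon\Delta)$. This gives

$$\tilde w=(1-\eta)\xi+O(\tau^\varepsilon\Delta). \tag{A.4}$$

*Step 2: The gradient for smooth coefficients.* Call a triple *smooth* if its entries have bounded derivatives of all orders and vanish for $\tau\le\tau_0$, for some $\tau_0>0$. Fix $z$ and put

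$$b=\mu-\rho ka,\qquad V=-k\theta a+\tfrac12k(k+1)a^2 .$$

Integrating out $W^\perp$ gives

$$h=\mathbb E\Big[\exp\Big(\int_0^\tau b_s\,dW_s+\int_0^\tau\big(V_s-\tfrac12b_s^2\big)ds\Big)\,\Big|\,Z=z\Big].$$

Let $\mathsf p_\tau$ be the $N(0,\tau)$ density. By the Girsanov and Feynman–Kac formulas, $\mathsf p_\tau(z-y)\,h$ is the fundamental solution of $\partial_\tau=\frac12\partial_{yy}+b\partial_y+V$. Thus $h=1$ for $\tau\le\tau_0$, and

$$\partial_\tau h=\tfrac12\partial_{yy}h+\alpha\,\partial_yh+F,\qquad F=b(G+\alpha h)+Vh. \tag{A.5}$$

Write the conditioned path as $y+s\alpha$ plus a standard bridge, and differentiate under the expectation. This shows that $h$, $1/h$ and their derivatives in $y$, $z$ and the parameter $k$ are bounded by $Ke^{K|z-y|}$. By (A.5), so are their $\tau$-derivatives. These constants depend on the smooth triple. They serve only to justify continuity, differentiation and the finiteness required in (A.2).

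Given $Z$, the process $W$ has drift $\alpha_s$. Itô's formula and (A.5) give $h=1+\int_0^\tau\mathbb E[F_s\,|\,Z]\,ds$. The conditional law of $W_s$ is $N(y+s\alpha,\ s(\tau-s)/\tau)$. Differentiating its density in $y$ yields

$$G=\mathcal IF:=\int_0^\tau\mathbb E[\varpi_sF_s\,|\,Z]\,ds,\qquad \varpi_s=\frac{W_s-y}s-\frac{Z-y}\tau .$$

Given $Z$, the weight $\varpi_s$ is centered with variance $(\tau-s)/(s\tau)$, which does not depend on $Z$. Conditional Cauchy–Schwarz, Jensen's inequality and the Markov property therefore give, for any $F$,

$$\sqrt\tau\,|\mathcal IF|_\tau\le\int_0^\tau\frac{\sqrt\sigma\,|F|_\sigma}{\sqrt{\tau-\sigma}}\,d\sigma. \tag{A.6}$$

The exponent $q$ is the same on both sides.

By (A.3), the function $F$ in (A.5) satisfies $\sqrt\sigma|F|_\sigma\le K\sigma^{\varepsilon-1/2}(1+\sqrt\sigma|G|_\sigma)$. So (A.6) and (A.2) give

$$G=O(\tau^{\varepsilon-1/2}). \tag{A.7}$$

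For two smooth triples, $\widetilde F=b\widetilde G+\tilde b\alpha+F^\flat$, where

$$F^\flat=\tilde b\big(G'+\alpha(h'-1)\big)+(b\alpha+V)\tilde h+\widetilde Vh' .$$

We have $|\tilde b|\le Kd$ and $|\widetilde V|\le K\sigma^{\varepsilon-1/2}d$ at time $\sigma$. With (A.3) and (A.7), this gives

$$\sqrt\sigma\,|\tilde b\alpha|_\sigma\le Kd(\sigma),\qquad \sqrt\sigma\,|F^\flat|_\sigma\le K\sigma^\varepsilon d(\sigma)+K\sigma^{\varepsilon-1/2}\Delta(\sigma).$$

Apply (A.6), (A.1) and (A.2) to $u=\sqrt\tau|\widetilde G|_\tau$ to obtain the first bound below. Inserting it into (A.6) for $b\widetilde G+F^\flat$ gives the second:

$$\widetilde G=O(\tau^{-1/2}\Delta),\qquad \widetilde G=\mathcal I(\tilde b\alpha)+O(\tau^{\varepsilon-1/2}\Delta). \tag{A.8}$$

*Step 3: General coefficients.* Cutting off near $\tau=0$ and mollifying approximates any triple in $\mathbb B$ by smooth triples in $2\mathbb B$, uniformly away from $\tau=0$. By dominated convergence, $\Delta(\bar\tau)\to0$. By (A.3) and (A.8), the functions $h,C,w,G$ converge in every norm $|\cdot|_\tau$, uniformly away from $\tau=0$. This defines $G$, independently of the approximation. A fast subsequence gives a jointly measurable version. The bounds (A.7) and (A.8) pass to the limit.

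### A.2 Proof of Proposition 3.1

Fix $(t,x,y)$ and a deviation, with exposure $a^\circ_s$ in the new clock. We measure $\delta<\tau/2$ in that clock, which changes the limit in Definition 2.4 only by a positive factor. Let $L^\delta,h^\delta,C^\delta$ refer to the perturbed strategy. Let $\Gamma_s$ be $\Lambda e^{-kL^\delta}$ with all integrals stopped at $s$. Put

$$\psi_s=(a^\circ_s-a_s)\big(\theta_sh_s+\rho(G_s+\alpha_sh_s)\big)-\tfrac12\gamma(Z)\big((a^\circ_s)^2-a_s^2\big)h_s,\qquad I_\delta=\int_0^\delta\mathbb E[\Gamma_s\psi_s\,|\,Z]\,ds .$$

Suppose first that the triple is smooth. By the Markov property, $h^\delta=\mathbb E[\Gamma_\delta h_\delta\,|\,Z]$. Let $b^\circ,V^\circ$ be $b,V$ with $a^\circ$ in place of $a$. By (A.5), given $Z$, the drift of $\Gamma_sh_s$ on $[0,\delta]$ is

$$\Gamma_s\big[(b^\circ-b)(G+\alpha h)+(V^\circ-V)h\big]_s=-k\,\Gamma_s\psi_s .$$

Thus $h^\delta=h-kI_\delta$, and

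$$C^\delta-C=I_\delta\int_0^1\frac{d\kappa}{(1-\kappa)h+\kappa h^\delta}. \tag{A.9}$$

The case $k=0$ follows by continuity in the parameter $k$. Step 1 applies equally to $L^\delta$, so for fixed $\delta$, Step 3 extends (A.9) to general triples.

As $s\downarrow0$, we have $h_s\to h$ and $G_s\to G$ in every $L^q$. For smooth triples this is dominated convergence, and the approximation in Step 3 is uniform in $s\le\tau/2$. Hence $I_\delta/\delta\to\psi_0$ in every $L^q$. Also $h^\delta\to h$, while $1/h^\delta$ and $e^{|C^\delta|}$ stay bounded in every $L^q$. So $(C^\delta-C)/\delta\to\psi_0/h$, and (3.1) gives

$$\lim_{\delta\downarrow0}\frac{J^{\pi_\delta}-J^\pi}\delta=\big(xe^{r(T-t)}\big)^{1-\eta}\,\mathbb E[w\gamma(Z)]\,\Big((a^\circ_0-a)\Phi(a)-\tfrac12\big((a^\circ_0)^2-a^2\big)\Big).$$

The last factor is a concave quadratic in $a^\circ_0$. It vanishes at $a^\circ_0=a$, with slope $\Phi(a)-a$ there. It is nonpositive for all $a_0^\circ$ exactly when $a=\Phi(a)$. ∎

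### A.3 Proof of Proposition 3.2

Write $\Phi(a)=(\theta\,\mathbb Ew+\rho N)/D$, where $N=\mathbb E[w(\alpha+G/h)]$ and $D=\mathbb E[w\gamma(Z)]$. For smooth triples, $\mathbb Ew$, $N$ and $D$ are uniformly continuous away from $\tau=0$. By Step 3, this holds in general.

We have $\mathbb E\alpha=0$, $\alpha=O(\tau^{-1/2})$ and $\gamma(Z)=\gamma(y)+O(\sqrt\tau)$. So (A.3) and (A.7) give

$$N=O(\tau^{\varepsilon-1/2}),\qquad D=\gamma(y)+O(\tau^\varepsilon),\qquad 1/D=O(1),\qquad \widetilde D=O(\Delta). \tag{A.10}$$

Thus $\Phi(a)\in\mathbb X_{1/2+\varepsilon}$. For $a=0$ we have $w=h=\ell$, $\mathbb E\ell=1$ and $N=\partial_y\mathbb E\ell=0$. This gives the formula for $\Phi(0)$.

Now let $\tilde\theta=\tilde\mu=0$, so that $\tilde b=-\rho k\tilde a$. Itô's isometry gives

$$\mathbb E[\alpha\xi]=\frac\rho\tau\int_0^\tau\mathbb E\tilde a_s\,ds=\rho\,\mathsf H\tilde a .$$

Next, $\alpha_s=(Z-W_s)/(\tau-s)$, and $\varpi_s+(Z-W_s)/\tau$ is a function of $W_s$. Hence $\mathbb E[\varpi_s\alpha_s\,|\,W_s]=-1/\tau$, and so $\mathbb E[\mathcal I(\tilde a\alpha)]=-\mathsf H\tilde a$. Moreover $\mathcal I(\tilde b\alpha)=-\rho k\,\mathcal I(\tilde a\alpha)$ and $\mathcal I(\tilde a\alpha)=O(\tau^{-1/2}\Delta)$. By (A.8),

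$$\mathbb E\widetilde G=\rho(\gamma(y)-1)\,\mathsf H\tilde a+O(\tau^{\varepsilon-1/2}\Delta).$$

Combining these identities with (A.3), (A.4) and (A.7), we get

$$\widetilde N=\mathbb E[\tilde w\alpha]+\mathbb E\Big[\frac wh\widetilde G\Big]+\mathbb E\Big[\Big(\frac wh-\frac{w'}{h'}\Big)G'\Big]=\rho(\gamma(y)-\eta)\,\mathsf H\tilde a+O(\tau^{\varepsilon-1/2}\Delta).$$

Finally $|\mathsf H\tilde a|\le\tau^{-1/2}\Delta$ and $|\theta|\le M\tau^{\varepsilon-1/2}$. With (A.10), this yields

$$\Phi(a)-\Phi(a')=c\,\mathsf H\tilde a+O(\tau^{\varepsilon-1/2}\Delta),$$

which is (3.5). ∎

### A.4 Proof of Lemma 3.3

The function $c$ is bounded and Lipschitz, and $c\le1$. The functions constructed below are uniformly continuous away from $\tau=0$, by the smoothing property of $P_s$ and dominated convergence.

*(a)* Choose $\kappa>0$ with $c+\kappa\ge0$, and put

$$\mathsf H_\kappa f(\tau)=\frac1\tau\int_0^\tau(\sigma/\tau)^\kappa P_{\tau-\sigma}f(\sigma)\,d\sigma .$$

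Its norm on $\mathbb X_\beta(\tau_1)$ is at most $1/(\beta+\kappa)$. Fubini's theorem gives $\mathsf H-\mathsf H_\kappa=\kappa\mathsf H_\kappa\mathsf H=\kappa\mathsf H\mathsf H_\kappa$. Hence $I+\kappa\mathsf H$ has the inverse $I-\kappa\mathsf H_\kappa$, and

$$\mathsf A=\big(I-(c+\kappa)\mathsf H_\kappa\big)(I+\kappa\mathsf H).$$

The first factor is invertible by a Neumann series, since $(\bar c+\kappa)/(\beta+\kappa)<1$.

*(b)* Let $\|f\|_{\beta+\varepsilon}\le1$. Put $\chi=1_{\{c>\beta\}}$ and $f_{\tau,\sigma}=(\tau/\sigma)^cf(\sigma)$. Define

$$\mathsf K_{\tau,\sigma}g=1_{\{\sigma<\tau\}}P_{\tau-\sigma}g-P_\tau(\chi g),\qquad \mathsf S_0f(\tau)=f(\tau)+\frac1\tau\int_0^{\tau_1}\mathsf K_{\tau,\sigma}(cf_{\tau,\sigma})\,d\sigma .$$

Let $\mathsf k_{\tau,\sigma}(y,y')$ be the kernel of $\mathsf K_{\tau,\sigma}$. We claim that

$$\int|\mathsf k_{\tau,\sigma}(y,y')|\Big(1+\frac{|y-y'|}{\sqrt\tau}\Big)(\tau/\sigma)^{c(y')}\,dy'\le K(\tau/\sigma)^\beta. \tag{A.11}$$

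The kernel is nonzero in three regions.

- If $\sigma<\tau$ and $\chi(y')=0$, it is $\mathsf p_{\tau-\sigma}$, and $(\tau/\sigma)^c\le(\tau/\sigma)^\beta$.
- If $\sigma\ge\tau$ and $\chi(y')=1$, it is $-\mathsf p_\tau$, and again $(\tau/\sigma)^c\le(\tau/\sigma)^\beta$.
- If $\sigma<\tau$ and $\chi(y')=1$, it is $\mathsf p_{\tau-\sigma}-\mathsf p_\tau$. Its integral in absolute value against $1+|y-y'|/\sqrt\tau$ is at most $K\sigma/\tau$. Since $c\le1$, this region contributes at most $K$.

This proves (A.11). Multiplying it by $\sigma^{\beta+\varepsilon-1}$ and integrating over $(0,\tau_1)$ gives the bound $K\tau^\beta\tau_1^\varepsilon$. If $\beta<\underline c$, the first region is empty, and (A.11) improves to $K\min\{1,(\tau/\sigma)^{\underline c}\}$. The same integrated bound then holds with $\varepsilon=0$. In either case, $\|\mathsf S_0f\|_\beta\le K\tau_1^\varepsilon$.

For $0<s<\tau$, we have $cf_{s,\sigma}/s=\partial_sf_{s,\sigma}$ and

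$$P_{\tau-s}\mathsf K_{s,\sigma}g=1_{\{\sigma<s\}}P_{\tau-\sigma}g-P_\tau(\chi g).$$

Also $f_{\sigma,\sigma}=f(\sigma)$, and $\chi f_{s,\sigma}\to0$ as $s\downarrow0$. The preceding bounds allow us to integrate first in $s$, which gives

$$\mathsf H\mathsf S_0f(\tau)=\frac1\tau\int_0^{\tau_1}\mathsf K_{\tau,\sigma}f_{\tau,\sigma}\,d\sigma .$$

Therefore $\mathsf A\mathsf S_0=I+\mathsf D$, where

$$\mathsf Df(\tau,y)=\frac1\tau\int_0^{\tau_1}\!\!\int\mathsf k_{\tau,\sigma}(y,y')\big(c(y')-c(y)\big)f_{\tau,\sigma}(y')\,dy'\,d\sigma .$$

Since $c$ is Lipschitz, the integrated bound gives $|\mathsf Df|\le K\tau^{\beta-1/2}\tau_1^\varepsilon$. So $\mathsf D$ has norm at most $K\sqrt{\tau_1}$ on $\mathbb X_{\beta+\varepsilon}(\tau_1)$. For small $\tau_1$, take $\mathsf S=\mathsf S_0(I+\mathsf D)^{-1}$.

*(c)* Put $n^0(\tau)=\tau^{-1}P_\tau(c\,\tau^c\phi)$, so that $n^0\in\mathbb X_\beta$. Then $\mathsf Hn^0(\tau)=\tau^{-1}P_\tau(\tau^c\phi)$. Since $c$ is Lipschitz,

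$$\|\mathsf An^0(\tau)\|\le K\tau^{-1/2}\sup_y|\tau^{c(y)}\phi(y)|. \tag{A.12}$$

Thus $\mathsf An^0\in\mathbb X_{\beta+1/2}$. As $\beta+\frac12>1\ge\bar c$, part (a) gives a unique $n^1\in\mathbb X_{\beta+1/2}$ with $\mathsf An^1=\mathsf An^0$. Put $n_\phi=n^0-n^1$. As $\tau\downarrow0$, we have $\tau^{1-c(y)}n^1\to0$ and

$$\tau^{1-c(y)}n^0(\tau,y)=\mathbb E\big[\tau^{c(Z)-c(y)}c(Z)\phi(Z)\big]\to c(y)\phi(y).$$

The last limit holds because $c$ is Lipschitz, $Z-y\sim N(0,\tau)$ and $\sqrt\tau\ln\tau\to0$. Hence $\phi\mapsto n_\phi$ is injective. If $\beta<\bar c$, the open set $\{c>\beta\}$ is nonempty, so $\dim\mathcal N_\beta=\infty$. ∎

### A.5 Proof of Theorem 3.4

By Propositions 3.1 and 3.2, $a\in\mathbb B$ is an equilibrium if and only if

$$\mathsf Aa=\Phi(0)+\mathcal R(a). \tag{A.13}$$

Note that $\mathcal R(0)=0$. For $a,a'\in\mathbb B$ and $\beta\ge\frac12+\varepsilon$, estimate (3.5) gives

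$$\|\mathcal R(a)-\mathcal R(a')\|_{\beta+\varepsilon}\le K\|a-a'\|_\beta \tag{A.14}$$

on every interval $(0,\tau_1]$, with $K$ independent of $\tau_1$. For $\tau\ge\tau_1$ it also gives

$$\|\Phi(a)(\tau)-\Phi(a')(\tau)\|^p\le K_{\tau_1}\int_0^\tau\|a(\sigma)-a'(\sigma)\|^p\,d\sigma. \tag{A.15}$$

*Continuation.* By (A.15) and Gronwall's lemma, two equilibria in $\mathbb B$ satisfy

$$\sup_{\tau\ge\tau_1}\|a(\tau)-a'(\tau)\|\le K\|a-a'\|_{\mathbb X_{1/2+\varepsilon}(\tau_1)}. \tag{A.16}$$

Next let $a^*\in\frac12\mathbb B$, let $a$ be an equilibrium on $(0,\tau_1]$, and put

$$\omega=\|a-a^*\|_{\mathbb X_{1/2+\varepsilon}(\tau_1)}+\sup_{\tau\ge\tau_1}\|\Phi(a^*)(\tau)-a^*(\tau)\| .$$

We claim that $a$ extends to an equilibrium in $\mathbb B$ if $\omega$ is small.

Extend $a$ to $a^{[0]}$ by keeping $a-a^*$ constant in time for $\tau\ge\tau_1$, and set $a^{[i+1]}=\Phi(a^{[i]})$. All iterates equal $a$ on $(0,\tau_1]$. For $\tau\ge\tau_1$, the functions $d_i(\tau)=\|a^{[i]}(\tau)-a^*(\tau)\|^p$ satisfy

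$$d_0\le K\omega^p,\qquad d_{i+1}(\tau)\le K\omega^p+K\int_{\tau_1}^\tau d_i,$$

as long as $a^{[i]}\in\mathbb B$. By induction, $d_i(\tau)\le K\omega^pe^{K(\tau-\tau_1)}$, so the iterates stay in $\mathbb B$ for small $\omega$. By (A.15), the $p$-th powers of successive differences are at most $K^{i+1}/i!$. The iterates therefore converge to an equilibrium, which proves the claim.

The same argument for the linear map $c\,\mathsf H$ shows that restriction is an isomorphism from $\mathcal N_\beta$ onto $\mathcal N_\beta(\tau_1)$, the kernel of $\mathsf A$ in $\mathbb X_\beta(\tau_1)$.

*Proof of (i).* Let $a,a'$ be equilibria with $a-a'\in\mathbb X_\beta$, where $\beta>\max(\bar c,\frac12)$. If $\bar c\le\frac12$, such a $\beta$ always exists. Choose $\varepsilon\le\beta-\frac12$ and $M$ so that $a,a',\theta,\mu\in\mathbb B$. On $(0,\tau_1]$, Lemma 3.3(a), (A.13) and (A.14) give

$$\|a-a'\|_\beta\le K\|\mathcal R(a)-\mathcal R(a')\|_\beta\le K\tau_1^\varepsilon\|a-a'\|_\beta .$$

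So $a=a'$ on $(0,\tau_1]$ for small $\tau_1$, and then everywhere by (A.16).

*Proof of (ii).* Choose $\varepsilon\le\beta-\frac12$ and $M$ so that $\theta,\mu\in\mathbb B$, and so that $a^*+e\in\frac12\mathbb B$ whenever $\|e\|_\beta\le1$. On the open unit ball of $\mathbb X_\beta(\tau_1)$, define

$$\Psi(e)=e-\mathsf S\big(\mathcal R(a^*+e)-\mathcal R(a^*)\big).$$

Fix $\tau_1$ so small that $\Psi-I$ is $\frac12$-Lipschitz, which is possible by Lemma 3.3(b) and (A.14). Since $\Psi(0)=0$, the contraction principle shows that $\Psi$ is a bi-Lipschitz map onto an open neighborhood of $0$.

As $\mathsf A\mathsf S=I$, the function $a^*+e$ solves (A.13) on $(0,\tau_1]$ if and only if $\mathsf A\Psi(e)=0$. So $\Psi$ identifies the equilibria on $(0,\tau_1]$ near $a^*$ with a neighborhood of $0$ in $\mathcal N_\beta(\tau_1)\cong\mathcal N_\beta$. Those close enough to $a^*$ extend to $(0,\bar\tau]$. By (A.16), the extension is unique and Lipschitz. Lemma 3.3(c) gives $\dim\mathcal N_\beta=\infty$.

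*Proof of (iii).* Choose $\varepsilon<\frac14$ with $\theta,\mu\in\mathbb X_{1/2+2\varepsilon}$, and $M\ge3$ with $\theta,\mu\in\mathbb B$. For small $\tau_1$, Lemma 3.3(b) and (A.14) show that

$$a\mapsto\mathsf S\big(\Phi(0)+\mathcal R(a)\big) \tag{A.17}$$

is a $\frac12$-contraction of the ball of radius $M$ in $\mathbb X_{1/2+\varepsilon}(\tau_1)$. Its fixed point solves (A.13) and has norm at most $K\|\theta\|_{1/2+2\varepsilon}$.

For the second statement, also require $\frac12+2\varepsilon\le\beta$. The choices of $M$ and $\tau_1$ can be made uniformly over $\|\theta\|_\beta\le1$. Apply continuation with $a^*=0$, for which $\omega\le K\|\theta\|_\beta$. ∎

### A.6 Proof of Theorem 3.5

Decreasing $\beta$ enlarges the interval when $\tau_1\le1$. We may therefore assume that $\beta=\frac12+\varepsilon<c(y_0)$, with $\varepsilon$ and $M$ as in the proof of Theorem 3.4(iii).

Take a continuous $\phi$ with $0\le\phi\le1$ that equals $1$ at $y_0$ and vanishes where $c\le\beta$. On $(0,\tau_1]$, put

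$$n^0(\tau)=\tau^{-1}\tau_1^\beta\,P_\tau\big((\tau/\tau_1)^c\phi\big).$$

Then $\|n^0\|_\beta\le1$. Applying (A.12) to $\tau_1^{\beta-c}\phi/c$ gives $\|\mathsf An^0\|_{\beta+1/2}\le K$, uniformly in $\tau_1$. Hence $n=n^0-\mathsf S\mathsf An^0$ satisfies $\mathsf An=0$ and $\|n-n^0\|_\beta\le K\sqrt{\tau_1}$.

For $|\kappa|\le2$ and small $\tau_1$, adding $\kappa n$ to the map (A.17) again gives a contraction of the ball of radius $M$. Its fixed point $a^\kappa$ is an equilibrium and depends continuously on $\kappa$. Moreover, $\|a^\kappa-\kappa n^0\|_\beta\le K\tau_1^\varepsilon$. Therefore

$$\tau_1^{1-\beta}a^\kappa(\tau_1,y_0)=\kappa\,P_{\tau_1}\phi(y_0)+O(\tau_1^\varepsilon),$$

which tends to $\kappa$ uniformly as $\tau_1\downarrow0$. The intermediate value theorem completes the proof. ∎

### A.7 Proofs of Theorem 4.1 and Corollary 4.2

Write $\beta=\beta_\nu$. Choose $\varepsilon<\frac12$ with $\varepsilon\le\beta-\frac12$ and $\mu\in\mathbb X_{1/2+\varepsilon}$.

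*Theorem 4.1(a) and (c).* By Lemma 3.3, $\mathsf A$ has a right inverse $\mathsf S$ on $\mathbb X_\beta(\tau_1)$ whose norm is at most some $K_0$, for all small $\tau_1$. We also have $\Phi(0)\in\mathbb X_\beta$. Choose $M$ so that the ball of radius $K_0\|\Phi(0)\|_\beta+1$ in $\mathbb X_\beta$ lies in $\mathbb B$, together with $\theta$ and $\mu$. On that ball over $(0,\tau_1]$, the map $\mathcal R$ is $K\tau_1^\varepsilon$-Lipschitz for $\|\cdot\|_\beta$, by (A.14). So (A.17) is a contraction of the ball for small $\tau_1$, and its fixed point is a bounded equilibrium. The remaining claims are Theorem 3.4(i) and (ii).

*Theorem 4.1(b).* We treat $\lambda>0$; for $\lambda<0$ the signs below are reversed. Suppose $a\in\mathbb X_\beta$ is an equilibrium. Fix $\tau$ and $y_0$, and for $0<s<\tau$ put

$$g(s)=s^{-\beta}\int_0^s\big(P_{\tau-\sigma}a(\sigma)\big)(y_0)\,d\sigma .$$

Then $|g|\le\|a\|_\beta/\beta$. Differentiating and using (A.13), we get

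$$g'(s)=s^{-\beta}P_{\tau-s}\Big[\big(\Phi(0)+(c-\beta)\mathsf Ha+\mathcal R(a)\big)(s)\Big](y_0).$$

At time $s$ we have $\Phi(0)\ge K^{-1}s^{\beta-1}$, $|\mathsf Ha|\le Ks^{\beta-1}$ and $|\mathcal R(a)|\le Ks^{\beta+\varepsilon-1}$. Since $c$ is Lipschitz,

$$s\,g'(s)\ge K^{-1}-K\big(|c(y_0)-\beta|+\sqrt\tau+\tau^\varepsilon\big),$$

with $K$ independent of $s,\tau,y_0$. The range of $c$ is an interval whose closure contains $\beta$. We can therefore choose $y_0$ and $\tau$ to make the right side positive. Then $g(s)\to-\infty$ as $s\downarrow0$, a contradiction.

*Corollary 4.2(a).* Here $\theta$ is a constant multiple of $\tau^{\beta-1}$. The exposure of $\pi^\kappa$ is

$$\frac\theta\gamma\,\frac\beta{\beta-c}+\kappa'\tau^{c-1},$$

where $\kappa'$ is a positive multiple of $\kappa$. If $\kappa=0$ or $c>\frac12$, this function belongs to $\mathbb X$ and solves (3.4). Uniqueness for $c\le\frac12$ is Theorem 3.4(i).

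*Corollary 4.2(b).* Take the constant $a=\theta/\eta$. Then $\Sigma=0$, and (3.3) gives $\Phi(a)=a+(\theta-\eta a)/\bar\gamma=a$. We have $\bar c=1-\eta/\sup\gamma<1$, so Theorem 3.4(i) with $\beta=1$ gives uniqueness among bounded equilibria. Finally, $\bar c\le\frac12$ is equivalent to $\sup\gamma\le2\eta$, and Theorem 3.4(i) and (ii) give the last claim. ∎
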